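# The Round Complexity of Deterministic Iterative Auctions for Graphical Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds a deterministic iterative auction needs, in the worst case, to allocate $N$ items efficiently when valuations are graphical with integer weights bounded by $W$. The auction of Candogan, Ozdaglar and Parrilo lowers prices in unit steps and takes $O(W)$ rounds. We show that for $W\le N$ this cannot be improved by more than a constant factor. Every efficient auction needs $\Omega(N\log(1+W/N))$ rounds, even if it posts arbitrary bidder-specific bundle prices and observes entire demand sets. The hard instances have dense value graphs and at most $N^2$ bidders, only two of whom have private information. We then give an auction with non-monotone, bidder-specific graphical prices that takes $O(N\log(NW))$ rounds and implements the VCG outcome in an ex-post perfect equilibrium. The optimal number of rounds is therefore $\Theta(W)$ for $W\le N$, and $\Theta(N\log W)$ for $W\ge N^{1+\delta}$ with $\delta>0$ fixed. In between, a gap of $O(\log N/\log\log N)$ remains. Prices on pairs of items are essential to this speed: for $W\ge N^4$, bidder-specific item prices need $\Omega(N^2\log W/\log N)$ rounds.

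## 1 Introduction

In each round of an iterative auction, bidders must evaluate new prices and respond to them. The number of rounds is therefore a basic cost of the format. For a single item with values in $\{0,\dots,W\}$, a clock with unit steps takes about $W$ rounds, and binary search takes about $\log W$. It is natural to expect a similar saving in multi-item auctions once prices may move freely.

We examine this expectation for graphical valuations, where the value of a bundle is a sum of weights on its items and on its pairs of items. Candogan, Ozdaglar and Parrilo (2014) designed an efficient auction for this class. It uses bidder-specific prices on items and pairs, lowers them in unit steps, and asks each bidder for all the bundles she demands. We call it the *clock auction*. With integer weights bounded by $W$, it ends in $O(W)$ rounds, whatever the number $N$ of items.

Our main contribution is to determine how far this number can be reduced. The table gives the worst-case number of rounds of the best deterministic efficient auction. The value graph and the number of bidders are unrestricted, and $\delta>0$ is fixed.

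| Range | Bidder-specific prices | Rounds |
|---|---|---|
| $W\le N$ | graphical, or arbitrary bundle prices | $\Theta(W)$ |
| $W\ge N^{1+\delta}$ | graphical, or arbitrary bundle prices | $\Theta(N\log W)$ |
| $W\ge N^4$ | item prices | $\Omega(N^2\log W/\log N)$ and $O(N^2\log W)$ |

Thus the clock auction is optimal when $W\le N$, and no form of binary search improves its order of growth. For large $W$ a different auction is optimal. In both ranges, pricing all $2^N$ bundles saves at most a constant factor over pricing items and pairs.

The obstacle to a lower bound is ties. A valuation contains about $N^2\log W$ bits and a bundle contains $N$ bits, which suggests a bound of $N\log W$ rounds. That bound is false when $W$ is much smaller than $N$, because the clock auction creates large ties and reads many weights from one demand set. We control ties by counting arithmetic progressions of valuations that the auction has not yet distinguished. Ties cost a progression only its two endpoints in each round.

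The obstacle to an upper bound is that weights cannot simply be searched in parallel. A bidder who considers many items at once responds to all the unknown interactions among them. Our auction instead reduces the error of the whole weight matrix, measured in the nuclear norm. It posts its current estimate together with a graphical surcharge, which steers demand toward informative bundles. The error bound then halves every $O(N)$ rounds.

**Outline:** Section 2 sets up the model. Section 3 gives the lower bounds and extends them to interactions among more than two items. Section 4 presents the new auction, and Section 5 lists open questions. The proofs are in the appendix.

**Related literature:** Existence of equilibria with graphical prices is studied by Candogan et al. (2014, 2018) and Brandenburg et al. (2021). A graphical valuation can be elicited with $O(N^2)$ value queries (Conitzer et al., 2005), and value queries can be simulated by demand queries (Blumrosen and Nisan, 2009). Together with the clock auction, this gives $O(\min\{W,N^2\log(2W)\})$ rounds, the best earlier bound we know. Lahaie and Parkes (2004) elicit polynomial valuations with polynomially many queries. Abernethy et al. (2016) give convergence rates for auctions with polynomial prices, and Lahaie and Lubin (2025) expand such prices adaptively.

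The closest tight results concern substitutes. Zhang and Conitzer (2020) settle the number of item-price queries needed to learn a $k$-demand valuation. Murota et al. (2016) count the steps of unit-step auctions under gross substitutes. Our reduction from allocation to identification follows the fooling-set argument of Nisan and Segal (2006). Communication bounds do not by themselves bound rounds here, because one demand set can be long enough to describe a whole valuation.

Several of our tools come from elsewhere. Grouping lattice points by residue to find collinear ones is classical in the geometry of numbers. The potential in Section 4 is the square-root regularizer of Allen-Zhu et al. (2015), which is related to the barrier of Batson et al. (2012). Lemma 4.1 is a variant of the bounds on cuts in terms of graph energy due to Räty and Tomon (2024) and Balla et al. (2025), and we prove it with the rounding device of Krivine (1979). The termination test and the incentive argument are those of Candogan et al. (2014), who build on Mishra and Parkes (2007).

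## 2 Model and Preliminaries

There is a set $\mathcal N$ of $N$ items and a finite set of bidders. Bidder $m$ has a valuation $v^m:2^{\mathcal N}\to\mathbb R$ and quasilinear utility.

**Definition 2.1 (Graphical function).** A set function $v$ is graphical if there are weights $w_i$ and $w_{ij}$ such that
$$v(S)=\sum_{i\in S}w_i+\sum_{\{i,j\}\subseteq S}w_{ij}.$$

**Assumption 2.1.** Valuations are graphical and monotone. Their weights are integers of absolute value at most $W$, where $W\ge1$ is a known integer.

These are the assumptions of the clock auction, with the complete graph as the value graph. An *allocation* gives the bidders disjoint bundles. It is *efficient* if it maximizes the welfare, which is the sum of the bidders' values. At prices $p^m:2^{\mathcal N}\to\mathbb R$, the *demand set* of bidder $m$ is
$$D^m=\arg\max_S\,\{v^m(S)-p^m(S)\}.$$

**Definition 2.2 (Iterative auction).** In each round, the auctioneer posts a price function for every bidder, and every bidder reports her demand set. The prices, the decision to stop, and the outcome are deterministic functions of the preceding reports. The auction is efficient if truthful reports lead to an efficient allocation for every admissible valuation profile.

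We consider three pricing rules, all bidder-specific. *Bundle prices* are arbitrary, *graphical prices* are graphical functions, and *item prices* are additive functions. Prices are real, may be negative, and may move in either direction. We count rounds and do not restrict computation.

Let $T_{\rm bundle}(N,W)$ be the least $T$ such that, for every number of bidders, some efficient auction with bundle prices always stops within $T$ rounds under truthful reports. Define $T_{\rm graph}$ and $T_{\rm item}$ in the same way. Then
$$T_{\rm bundle}\le T_{\rm graph}\le T_{\rm item}.$$

**Definition 2.3 (Pricing equilibrium).** Prices $\{p^m\}$ and an allocation $\{S^m\}$ form a pricing equilibrium if $S^m\in D^m$ for all $m$, and the allocation maximizes $\sum_m p^m(S^m)$.

Adding the bidders' and the auctioneer's optimality conditions shows that such an allocation is efficient.

## 3 Lower Bounds on the Number of Rounds

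We first bound what can be learned from queries that reveal all ties. We then construct markets in which an efficient auction must learn a whole valuation.

### 3.1 Counting in the Presence of Ties

Let $a$ be an unknown point of the grid $\Gamma=\{0,\dots,U-1\}^n$, where $n\ge1$ and $U\ge2$. A *query* is a finite indexed family $(f_i)$ of affine functions on $\mathbb R^n$. Its *answer* is the whole set $\arg\max_i f_i(a)$.

A query has *width* at most $q$ if some set of at most $q$ indices meets the answer for every $a\in\Gamma$. Such a query can have far more than $q$ possible answers. An adaptive procedure *identifies* $a$ if distinct points of $\Gamma$ produce distinct sequences of answers.

**Lemma 3.1.** Suppose that a deterministic procedure identifies $a$ with at most $T$ queries of width at most $q$, where $q\ge2$. Then
$$q^T(2T+1)^n\ \ge\ U^n. \tag{1}$$
In particular, with $\lambda=n/\ln q$,
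$$T\ \ge\ \frac{\lambda}{4}\ln\Big(1+\frac U\lambda\Big). \tag{2}$$

The factor $q^T$ is the usual count when each answer is one of $q$ indices. Inequality (1) says that ties contribute at most a further factor of $2T+1$ per coordinate. This is what a unit-step clock achieves by scanning each coordinate from both ends.

### 3.2 Hard Instances

Consider a market in which bidders 1 and 2 have valuations $v^1_a$ and $v^2_b$, with weights that are affine in $a\in\Gamma$ and $b\in\Gamma$ respectively. All other valuations are fixed. Let $\mathrm{OPT}(a,b)$ be the maximum welfare.

**Lemma 3.2.** Suppose that
$$\mathrm{OPT}(a,b)+\mathrm{OPT}(b,a)>\mathrm{OPT}(a,a)+\mathrm{OPT}(b,b)\qquad\text{whenever }a\ne b. \tag{3}$$
Suppose also that, for each of the two bidders and each permitted price function, some list of at most $\ell$ bundles contains a demanded bundle for every value of her parameter. Then an efficient auction, run on the profiles $(a,a)$, identifies $a$ with one query of width at most $\ell^2$ per round.

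The standard way to obtain (3) is to give bidder 2 the dual of the valuation of bidder 1. This inflates the item weights by a factor of about $N$, so it gives nothing when $W$ is much smaller than $N$. The following market avoids the loss.

Let $k=\lfloor N/3\rfloor$. Take disjoint sets of items $X=\{x_1,\dots,x_k\}$, $Y=\{y_1,\dots,y_k\}$ and $Z$, with $|Z|=k$. Fix integers $K\ge0$ and $U\ge2$ with $K+U-1\le W$. For each pair $e=\{i,j\}\subseteq\{1,\dots,k\}$, let $F_e=\{x_i,x_j,y_i,y_j\}$, let $a_e,b_e\in\{0,\dots,U-1\}$, and assign weights as follows:

- Bidder 1 has weight $K+a_e$ on $\{x_i,x_j\}$.
- Bidder 2 has weight $K+U-1-b_e$ on $\{y_i,y_j\}$.
- A further bidder, *selector* $e$, has weight $W$ on every pair consisting of an item of $Z$ and an item of $(X\cup Y)\setminus F_e$.

All other weights are zero. An efficient allocation lets one selector take almost everything, and leaves a single set $F_e$ to bidders 1 and 2.

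**Lemma 3.3.** In this market, $\mathrm{OPT}(a,b)=\omega+\max_e(a_e-b_e)$, where $\omega=Wk(2k-4)+2K+U-1$.

The three lemmas give our main lower bound.

**Theorem 3.1.** There is an absolute constant $c>0$ such that the following hold for $N\ge9$.

(i) For every $W\ge1$, we have $T_{\rm bundle}(N,W)\ge cN\ln(1+W/N)$.

(ii) For $W\ge N^4$, we have $T_{\rm item}(N,W)\ge cN^2\ln W/\ln N$.

(iii) For $W\ge N^3$, every efficient auction with bundle prices needs at least $cN\ln W$ rounds in the worst case, even with only two bidders.

Parts (i) and (ii) hold with nonnegative weights and at most $N^2$ bidders, all but two of whom have publicly known valuations.

Part (ii) is within a factor $O(\log N)$ of the standard binary search. To find $w_j$, price every other item at $NW+1$ and search over half-integer prices for $j$. To find $w_j+w_{ij}$, do the same with the price of $i$ set to $-1$. This learns all valuations in $O(N^2\log(2W))$ rounds.

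### 3.3 Generalization to Higher-Order Valuations

Candogan et al. (2014) also consider valuations that decompose over larger sets of items. Say that a set function has *order* $r$ if
$$v(S)=\sum_{B\subseteq S,\ 1\le|B|\le r}w_B.$$
The range in which unit steps are optimal widens with $r$.

**Theorem 3.2.** Fix $r\ge2$ and let $N\ge3(r+1)$. Consider monotone valuations of order $r$ with integer weights of absolute value at most $W$.

(i) There is a constant $c_r>0$ such that, for some number of bidders at most $N^r$, every efficient auction with bundle prices needs at least $c_rN^{r-1}\ln(1+W/N^{r-1})$ rounds in the worst case.

(ii) For any number of bidders, a unit-step auction with prices of order $r$ is efficient and takes at most $2rW$ rounds.

Hence the optimal number of rounds is $\Theta_r(W)$ when $W\le N^{r-1}$.

Part (ii) is the direct extension of the clock auction, and is included to show that part (i) is tight in this range.

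## 4 A Faster Auction for Large Weights

We now return to graphical valuations. We express demand as quadratic maximization, give a procedure that halves the auctioneer's error bound, and build an auction from it.

### 4.1 Valuations as Quadratic Forms

Let $d=N+1$, and index coordinates by $\{0\}\cup\mathcal N$. Encode a bundle $S$ by $x(S)\in\{\pm1\}^d$, where $x_0=1$, and $x_i=-1$ exactly when $i\in S$. A symmetric matrix $P$ defines the graphical function
$$p_P(S)=x(S)^\top Px(S)-\mathbf 1^\top P\mathbf 1.$$
Its pair weights are $8P_{ij}$. Its item weights are $-4\sum_{j\ne i}P_{ij}$, where the sum includes $j=0$.

A valuation $v$ equals $p_V$ for the symmetric matrix $V$ with zero diagonal and entries
$$V_{ij}=\frac{w_{ij}}8,\qquad V_{0i}=-\frac{w_i}4-\sum_{j\in\mathcal N\setminus\{i\}}\frac{w_{ij}}8.$$
Quadratic forms are invariant under $x\mapsto -x$. Hence $S$ is demanded at prices $p_P$ exactly when $x(S)$ maximizes $x^\top(V-P)x$ over $\{\pm1\}^d$.

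For symmetric matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_*$ is the nuclear norm, that is, the sum of the absolute eigenvalues. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\operatorname{off}(A)$ for $A$ with its diagonal set to zero. Assumption 2.1 gives
$$\|V\|_*\le\sum_{i,j}|V_{ij}|\le N^2W.$$

The next lemma shows that a demanded bundle exposes an error $E$ of large nuclear norm, even when the prices carry a surcharge $Q$ of small trace.

**Lemma 4.1.** If $E$ is symmetric with zero diagonal and $Q$ is positive semidefinite, then
$$\max_{x\in\{\pm1\}^d}x^\top(E-Q)x\ \ge\ \tfrac14\|E\|_*-\tfrac32\operatorname{tr}Q.$$

### 4.2 Halving the Error

Set $\sigma=\sqrt{2d}$, $\kappa=1/40$ and $L=16d/\kappa^2$. We have not optimized these constants. The procedure in Table 1 deals with one bidder. Its input is a radius $\rho>0$ and an estimate $C$, which is symmetric with zero diagonal.

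**Table 1: The halving procedure.**

> **H1 (Initialize):** Set $B_+=B_-=\sigma I$. Perform H2 and H3 a total of $L$ times.
>
> **H2 (Post prices):** Compute
> $$\hat A=\operatorname{off}(B_+^{-2}-B_-^{-2}),\qquad Q_1=\frac{B_+^{-1}+B_-^{-1}}{\sigma},\qquad Q_2=B_+^{-2}+B_-^{-2}.$$
> Post $p_P$ for $P=C+\rho\big(\hat A+\kappa(Q_1+Q_2)\big)$. Obtain any one demanded bundle $S$, and let $x=x(S)$.
>
> **H3 (Update):** Let
> $$G=xx^\top-I,\qquad \eta=\frac{\kappa}{4\sigma(1+x^\top Q_1x)}.$$
> Replace $B_+$ by $B_+-\eta G$, and $B_-$ by $B_-+\eta G$. Then add $\theta I$ to both, for the least $\theta\ge0$ that makes $\operatorname{tr}B_+^{-2}+\operatorname{tr}B_-^{-2}\le1$.
>
> **H4 (Output):** Return $C'=C+\rho\,\big(\sum_t\eta_t\hat A_t\big)/\sum_t\eta_t$, where $t$ ranges over the $L$ rounds.

The matrix $C+\rho\hat A$ is the running estimate of $V$. The surcharge has two parts. The term $Q_2$ cancels the second-order cost of the update. The term $Q_1$ ensures that a bundle which forces a small step $\eta$ is demanded only if it exposes a correspondingly large error.

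**Lemma 4.2.** The procedure is well defined for arbitrary reported bundles. If $\|V-C\|_*\le\rho$ and every reported bundle is demanded, then $\|V-C'\|_*\le\rho/2$.

### 4.3 The Auction Format

The auction in Table 2 runs the procedure for all bidders in parallel. It uses less information than Definition 2.2 provides: one demanded bundle per bidder in each round, and a yes-or-no answer in the last round.

**Table 2: An iterative auction with $O(N\log(NW))$ rounds.**

> **S1 (Estimate):** For each bidder $m$, start with $C=0$ and $\rho=N^2W$. Apply Table 1 a total of $\lceil\log_2(32N^2W)\rceil$ times, replacing $(C,\rho)$ by $(C',\rho/2)$ each time. Round each entry of the final $C$ to a nearest multiple of $1/8$, preserving symmetry. Let $p^m$ be the resulting graphical function.
>
> **S2 (Confirm):** Post the prices $\{p^m\}$. Compute a revenue-maximizing allocation $\{S_0^m\}$. For each bidder $l$, also compute a revenue-maximizing allocation $\{S_l^m\}_{m\ne l}$ among the other bidders. Ask each bidder $m$ whether she demands $S_0^m$ and every $S_l^m$ with $l\ne m$. If anyone says no, return to S1.
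>
> **S3 (Allocate):** Allocate according to $\{S_0^m\}$. Charge each bidder $l$ the amount $\sum_{m\ne l}\big(p^m(S_l^m)-p^m(S_0^m)\big)$.

Reports within a round are simultaneous, and payoffs are zero if the auction never stops. A strategy profile is an *ex-post perfect equilibrium* if no bidder gains by deviating, for any valuation profile and after any history. The *VCG payment* of a bidder is the maximum welfare of the others without her, minus their welfare in the chosen efficient allocation.

**Theorem 4.1.** Let $N\ge2$ and let Assumption 2.1 hold. For any number of bidders, the auction in Table 2 has the following properties.

(i) Under truthful reports, with ties broken arbitrarily, it stops after $O(N\log(NW))$ rounds at a pricing equilibrium with graphical prices.

(ii) Truthful reporting is an ex-post perfect equilibrium. The resulting allocation is efficient and the payments are VCG payments.

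Combining Theorems 3.1(i), 3.2(ii) and 4.1(i) gives the following.

**Corollary 4.1.** There are absolute constants $c,c'>0$ such that, for $N\ge9$ and $W\ge1$,
$$cN\ln(1+W/N)\ \le\ T_{\rm bundle}(N,W)\ \le\ T_{\rm graph}(N,W)\ \le\ c'\min\{W,\ N\ln(NW)\}.$$
In particular, both quantities are $\Theta(W)$ for $W\le N$. For fixed $\delta>0$, both are $\Theta(N\log W)$ for $W\ge N^{1+\delta}$.

## 5 Conclusions

Among deterministic efficient auctions for general graphical valuations, the clock auction has the optimal order of rounds when $W\le N$. When $W\ge N^{1+\delta}$, the optimum is $\Theta(N\log W)$, and it is attained with the same pricing rule and the same incentive guarantee. For $W\ge N^4$, dropping the pair prices slows the auction by a factor of $\Omega(N/\log N)$, even if no equilibrium is required at the end. Three questions remain.

**The transition:** Our bounds do not match when $W/N$ tends to infinity more slowly than every power of $N$. Their ratio is $O(\log N/\log\log N)$, and is largest near $W=N\log N$. We do not know which bound is tight there.

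**Higher orders:** For $r\ge3$ and large $W$, Theorem 3.2 gives a lower bound of order $N^{r-1}\log W$. Our upper bound relies on the spectral theory of matrices, and we have no matching auction for these orders.

**Other auction classes:** Our lower bounds concern deterministic auctions and exact efficiency. Our upper bound uses non-monotone prices and learns the valuations completely. It would be useful to know how randomization, approximation or monotone prices change the number of rounds.

## A Proofs

**Proof of Lemma 3.1.** By adding trivial queries, we may assume that exactly $T$ queries are made. We use the following fact.

$(*)$ If the answers to a query at $a$ and at $b$ intersect, then the answer at $(1-\tau)a+\tau b$ is their intersection, for every $0<\tau<1$.

Indeed,
$$f_i((1-\tau)a+\tau b)\le(1-\tau)\max_jf_j(a)+\tau\max_jf_j(b),$$
with equality exactly when $i$ belongs to both answers.

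Write $a\sim_tb$ if $a$ and $b$ produce the same first $t$ answers. By $(*)$ and induction on $t$, if $a\sim_tb$, then every point of $\Gamma$ on the segment $[a,b]$ also produces those answers.

For $0\le t\le T$, let $h_t=2(T-t)+1$, and define the equivalence relation
$$R_t=\{(a,b)\in\Gamma^2:\ a\sim_tb\ \text{ and }\ b-a\in h_t\mathbb Z^n\}.$$
The relation $R_0$ has at most $(2T+1)^n$ classes. By the Cauchy–Schwarz inequality,
$$|R_0|\ge U^{2n}/(2T+1)^n.$$

We claim that $|R_{t+1}|\ge|R_t|/q$ for $t<T$. All points in a class of $R_t$ receive the same next query. Fix a set of at most $q$ indices that witnesses its width, and color each point of the class by an index of this set that lies in its answer. Applying Cauchy–Schwarz within each class shows that at least $|R_t|/q$ pairs of $R_t$ are monochromatic.

Write a monochromatic pair as $(a,a+h_tu)$ with $u\in\mathbb Z^n$, and map it to
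$$\big(a+u,\ a+(h_t-1)u\big).$$
Both new points are grid points on the original segment, so they share their first $t$ answers. The answers of the original endpoints to query $t+1$ intersect, so $(*)$ shows that the new points also share answer $t+1$. Their difference is $h_{t+1}u$. The new pair therefore lies in $R_{t+1}$. Since $h_{t+1}\ge1$, the new pair determines $u$ and then $a$. The map is thus injective, which proves the claim.

Identification means that $R_T$ contains only the $U^n$ diagonal pairs. Hence
$$U^n\ge q^{-T}\,U^{2n}/(2T+1)^n,$$
which is (1).

Since $U\ge2$, inequality (1) forces $T\ge1$. With $y=T/\lambda$, it gives $U\le(2T+1)e^y\le3Te^y$. Thus
$$U/\lambda\le3ye^y\le(e^{3y}-1)e^y\le e^{4y}-1,$$
which is (2). $\square$

**Proof of Lemma 3.2.** The reports of the fixed bidders are determined by the prices. On the profile $(a,a)$, the set $D^1\times D^2$ is the answer to the query
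$$f_{S,S'}(a)=v_a^1(S)-p^1(S)+v_a^2(S')-p^2(S').$$
The product of the two lists shows that its width is at most $\ell^2$.

Suppose that $(a,a)$ and $(b,b)$ produce the same reports, with $a\ne b$. A bidder's report depends only on her own parameter and her prices. By induction on rounds, $(a,b)$ and $(b,a)$ also produce these reports. All four profiles therefore end with the same allocation, which must be efficient for each.

For a fixed allocation, the welfares at $(a,b)$ and $(b,a)$ have the same sum as the welfares at $(a,a)$ and $(b,b)$. This contradicts (3). $\square$

**Proof of Lemma 3.3.** For $e=\{i,j\}$, give $\{x_i,x_j\}$ to bidder 1, give $\{y_i,y_j\}$ to bidder 2, and give everything else to selector $e$. The welfare is $\omega+a_e-b_e$.

Conversely, consider any allocation. Suppose that selector $e$ receives $z_e$ items of $Z$ and $t_e$ items of $(X\cup Y)\setminus F_e$. Choose $e^*$ with the largest $t_e$, and write $t_{e^*}=2k-4-s$, where $s\ge0$. The selectors' total value is
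$$W\sum_ez_et_e\le Wk(2k-4-s).$$
Bidders 1 and 2 together hold at most $s$ items of $(X\cup Y)\setminus F_{e^*}$. Removing one such item lowers their total value by at most $(k-1)W$. Once all are removed, their values are at most $K+a_{e^*}$ and $K+U-1-b_{e^*}$. The welfare is therefore at most $\omega+a_{e^*}-b_{e^*}-sW$. $\square$

**Proof of Theorem 3.1.** Let $g(\lambda,U)=\lambda\ln(1+U/\lambda)$. This function is increasing in both arguments and homogeneous of degree one. Changing its arguments by constant factors therefore changes its value by at most a constant factor.

For (i) and (ii), use the market of Section 3.2, which has $\binom k2+2\le N^2$ bidders. Fix one pair $e_0$ and require $a_{e_0}=b_{e_0}=0$. This leaves a grid of dimension $n=\binom k2-1$, and $n=\Theta(N^2)$ because $k\ge3$.

If $a\ne b$, then $\max_e(a_e-b_e)$ and $\max_e(b_e-a_e)$ are both nonnegative, and at least one is positive. Lemma 3.3 therefore gives (3).

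(i) Take $K=0$ and $U=W+1$. The value of bidder 1 depends only on $S\cap X$. For each $A\subseteq X$, list one cheapest bundle $S$ with $S\cap X=A$. These $2^k$ bundles always include a demanded one. The same holds for bidder 2, with $Y$ in place of $X$.

Lemmas 3.1 and 3.2 apply with $q=4^k$, so $\lambda=\Theta(N)$. The number of rounds is $\Omega(g(N,W))$, as claimed.

(ii) Take $U=\lfloor W/(k+1)\rfloor\ge W/N$ and $K=kU$. Suppose that bidder 1 demands $S$ at item prices $p$, and let $s=|S\cap X|$. Take $x_i\in S$ and $x_j\notin S$. She gains neither by dropping $x_i$ nor by adding $x_j$, so
$$p_{x_i}\le(s-1)(K+U-1)<sK\le p_{x_j}.$$
Hence $S\cap X$ is one of the $k+1$ prefixes of a fixed ordering of $X$ by price. The list in (i) can be restricted to these prefixes, and the same holds for bidder 2.

We may therefore take $q=(k+1)^2$, so $\lambda=\Theta(N^2/\ln N)$. The number of rounds is at least a constant times
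$$g\Big(\frac{N^2}{\ln N},\frac WN\Big)=\frac{N^2}{\ln N}\ln\Big(1+\frac{W\ln N}{N^3}\Big)\ge\frac{N^2\ln W}{4\ln N},$$
where the last step uses $W\ge N^4$.

(iii) Let $n=\binom N2$ and $U=1+\lfloor W/N\rfloor$. Define
$$v_a^1(S)=\sum_{\{i,j\}\subseteq S}a_{ij},\qquad v_b^2(S)=v_b^1(\mathcal N)-v_b^1(\mathcal N\setminus S).$$
The second valuation is monotone. Its pair weights are $-b_{ij}$, and its item weights are $\sum_jb_{ij}\le W$. Both valuations thus satisfy Assumption 2.1. By monotonicity,
$$\mathrm{OPT}(a,b)=v_b^1(\mathcal N)+\max_S\,(v_a^1-v_b^1)(S).$$
For $a\ne b$, the function $v_a^1-v_b^1$ is nonzero and vanishes at $\emptyset$, so (3) holds. Taking $q=4^N$ gives $\lambda=\Theta(N)$. The number of rounds is at least a constant times $g(N,W/N)\ge\frac13N\ln W$. $\square$

**Proof of Theorem 3.2.** (i) Modify the market of Section 3.2, with $K=0$ and $U=W+1$. Let $e$ range over the $r$-subsets of $\{1,\dots,k\}$, and put $F_e=\{x_i,y_i:i\in e\}$. Bidder 1 has weight $a_e$ on $\{x_i:i\in e\}$, and bidder 2 has weight $W-b_e$ on $\{y_i:i\in e\}$. Selector $e$ has weight $W$ on each set consisting of $r-1$ items of $Z$ and one item of $(X\cup Y)\setminus F_e$.

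Use the notation of the proof of Lemma 3.3, now with $t_{e^*}=2k-2r-s$. The selectors hold disjoint subsets of $Z$, so their total value is
$$W\sum_e\binom{z_e}{r-1}t_e\le W\binom k{r-1}(2k-2r-s).$$
Bidders 1 and 2 hold at most $s$ items of $(X\cup Y)\setminus F_{e^*}$, and each contributes at most $W\binom{k-1}{r-1}$. As before, it follows that
$$\mathrm{OPT}(a,b)=W\binom k{r-1}(2k-2r)+W+\max_e(a_e-b_e).$$
The proof of Theorem 3.1(i) now applies with $n=\binom kr-1$ and $q=4^k$. This gives $\lambda=\Theta_r(N^{r-1})$ and the stated bound.

(ii) For each bidder, start all price coefficients $p_B$ at $W$. Run phases $j=1,\dots,r$, each of $2W$ rounds. In each round of phase $j$, lower $p_B$ by one for every $j$-set $B$ that is not demanded.

While all coefficients satisfy $p_B\ge w_B$, the maximum surplus is zero. If the coefficients of smaller sets are already correct, a $j$-set $B$ is then demanded exactly when $p_B=w_B$. By induction, the inequalities persist, and phase $j$ makes the coefficients of all $j$-sets correct. At the end, the auctioneer knows every valuation and chooses an efficient allocation. $\square$

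**Proof of Lemma 4.1.** Choose a symmetric $\Sigma$ with $\|\Sigma\|\le1$ and $\langle E,\Sigma\rangle=\|E\|_*$. Let $H=\frac12\operatorname{off}(\Sigma)$, so that $\|H\|\le1$.

The $j$th entrywise power of $H$ is a principal submatrix of $H^{\otimes j}$, and so has norm at most one. By the power series of the sine, the matrix with entries $\sin(\pi H_{ij}/4)$ has norm at most $\sinh(\pi/4)<1$. Adding $I$ to it gives a positive definite matrix with unit diagonal.

Let $y$ be the sign vector of a centered Gaussian vector with this covariance. For $i\ne j$, the Gaussian sign identity gives
$$\mathbb E[y_iy_j]=\tfrac2\pi\arcsin\big(\sin(\pi H_{ij}/4)\big)=H_{ij}/2.$$
Thus $\mathbb E[yy^\top]=I+H/2\preceq\frac32I$. Since $E$ has zero diagonal, we get $\mathbb E[y^\top Ey]=\frac14\|E\|_*$. Since $Q\succeq0$, we get $\mathbb E[y^\top Qy]\le\frac32\operatorname{tr}Q$. The maximum is at least the expectation. $\square$

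**Proof of Lemma 4.2.** We first show that, at the start of every round,
$$B_\pm\succ0,\qquad \operatorname{tr}B_+^{-2}+\operatorname{tr}B_-^{-2}\le1. \tag{4}$$
This holds initially. Whenever it holds, we have
$$\|B_\pm^{-1}\|\le1,\qquad \operatorname{tr}B_+^{-3}+\operatorname{tr}B_-^{-3}\le1,\qquad \operatorname{tr}Q_2\le1,\qquad \operatorname{tr}Q_1\le1,$$
where the last bound follows from Cauchy–Schwarz.

Write $\alpha=x^\top Q_2x$ and $\beta=x^\top Q_1x$. For $B\in\{B_+,B_-\}$ and any reported $x$,
$$\|\eta B^{-1/2}GB^{-1/2}\|\le\eta(\sigma\beta+1)\le\kappa/4<\tfrac12. \tag{5}$$
The update therefore preserves positive definiteness, and the shift restores (4). So the procedure is well defined for arbitrary reports.

Now suppose that $\|V-C\|_*\le\rho$ and that the reported bundles are demanded. Let $A=(V-C)/\rho$. Write $A=A_+-A_-$, with $A_\pm\succeq0$ and $\operatorname{tr}A_++\operatorname{tr}A_-=\|A\|_*\le1$. Define the potential
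$$\Phi=\langle B_+,A_+\rangle+\langle B_-,A_-\rangle+\operatorname{tr}B_+^{-1}+\operatorname{tr}B_-^{-1}.$$
It is always nonnegative, and initially it is at most $\sigma+2d/\sigma=2\sigma$. Fix a round, and let $E=A-\hat A$, which has zero diagonal.

*The report.* We have $V-P=\rho\big(E-\kappa(Q_1+Q_2)\big)$, and $x$ maximizes this quadratic form. Lemma 4.1 gives
$$x^\top Ex\ \ge\ \tfrac14\|E\|_*+\kappa(\alpha+\beta)-3\kappa. \tag{6}$$

*The update.* Let $B\in\{B_+,B_-\}$, and let $\Delta=\mp\eta G$ be its increment. We have $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le\frac12$. By (5), we may apply this to the eigenvalues of $B^{-1/2}\Delta B^{-1/2}$. Conjugating by $B^{-1/2}$ and taking traces gives
$$\operatorname{tr}(B+\Delta)^{-1}\le\operatorname{tr}B^{-1}-\langle B^{-2},\Delta\rangle+2\|B^{-1/2}\Delta B^{-1}\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $G=xx^\top-I$,
$$\|B^{-1/2}\Delta B^{-1}\|_F^2\le2\eta^2\big[(x^\top B^{-1}x)(x^\top B^{-2}x)+\operatorname{tr}B^{-3}\big].$$
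Summed over the two matrices, the second-order terms are at most
$$4\eta^2(\sigma\beta\alpha+1)\le\eta\kappa(\alpha+1).$$
The first-order terms in the change of $\Phi$ sum to
$$-\eta\,\langle G,\ A-B_+^{-2}+B_-^{-2}\rangle=-\eta\langle G,E\rangle=-\eta\,x^\top Ex,$$
because $G$ and $E$ have zero diagonal.

*The shift.* The derivative of $\Phi$ along the shift is
$$\|A\|_*-\operatorname{tr}(B_++\theta I)^{-2}-\operatorname{tr}(B_-+\theta I)^{-2}.$$
The two traces sum to more than one until the shift stops. Hence the shift does not increase $\Phi$.

Combining these estimates with (6), the change of $\Phi$ in one round is at most
$$-\eta\Big(\tfrac14\|E\|_*+\kappa\beta-4\kappa\Big)=-\frac\eta4\Big(\|E\|_*-\frac12\Big)-\frac{\kappa^2}{4\sigma}.$$
The equality uses $20\kappa=\frac12$ and $\eta(1+\beta)=\kappa/(4\sigma)$.

Now sum over the $L$ rounds. The potential falls by at most $2\sigma$, and $L\kappa^2/(4\sigma)=2\sigma$. Therefore $\sum_t\eta_t(\|E_t\|_*-\frac12)\le0$. By convexity of the norm,
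$$\|V-C'\|_*\le\rho\,\frac{\sum_t\eta_t\|E_t\|_*}{\sum_t\eta_t}\le\frac\rho2.\qquad\square$$

**Proof of Theorem 4.1.** (i) Initially $\|V\|_*\le N^2W$. By Lemma 4.2, the final estimate satisfies $\|V-C\|_*\le1/32$, so each entry is within $1/32$ of the truth. The entries of $V$ are multiples of $1/8$, so rounding recovers $V$ exactly.

Thus $p^m=v^m$, every bundle is demanded, and all bidders confirm. The outcome is a pricing equilibrium. The number of rounds is
$$L\lceil\log_2(32N^2W)\rceil+1=O(N\log(NW)).$$

(ii) Fix the valuations, a bidder $l$, and a history at which the auction has not stopped. Let $\mathrm{OPT}$ and $\mathrm{OPT}_{-l}$ be the maximum welfare with and without $l$. Suppose that the other bidders are truthful from this history on.

If the auction stops, each $m\ne l$ demands both $S_0^m$ and $S_l^m$ at the final prices. Hence
$$p^m(S_l^m)-p^m(S_0^m)=v^m(S_l^m)-v^m(S_0^m).$$
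Moreover, $\{S_l^m\}_{m\ne l}$ and these prices form a pricing equilibrium of the market without $l$. That allocation therefore has welfare $\mathrm{OPT}_{-l}$. Whatever strategy $l$ uses, her payoff on stopping is
$$\sum_mv^m(S_0^m)-\mathrm{OPT}_{-l}\ \le\ \mathrm{OPT}-\mathrm{OPT}_{-l}.$$
The right side is nonnegative, so it also bounds her payoff if the auction never stops.

Suppose now that $l$ is also truthful. Then the auction stops either in the current pass through S1 and S2 or, by (i), in the next. In both cases it stops at a pricing equilibrium, so $\{S_0^m\}$ is efficient and $l$ attains the bound. Her payment is $\mathrm{OPT}_{-l}-\sum_{m\ne l}v^m(S_0^m)$, which is her VCG payment. $\square$
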